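# Optimal Gradient and Communication Complexity of Decentralized Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs with a strongly convex lower level whose objectives are distributed over a network with spectral gap $1-\sigma$. We give a method that uses only local gradients and vector messages. With lower-level condition number $\kappa$ and all other constants normalized, it reaches a hyper-gradient of norm $\epsilon$ with $O(\kappa^{7/2}\epsilon^{-2})$ gradients per agent and $O(\kappa^{7/2}\epsilon^{-2}/\sqrt{1-\sigma})$ communication rounds. We prove that both bounds are optimal up to absolute constants among deterministic algorithms, including those that use Hessian-vector products. Even for one machine, the exponent of $\kappa$ was previously known only to lie between $5/2$ and $7/2$. For convex and strongly convex hyper-objectives, our upper and lower bounds differ by one logarithmic factor. The main new tool is a hard function built on a binary search tree, whose levels can be encoded in a lower-level objective with Lipschitz Hessian.

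## 1 Introduction

Hyper-parameter selection, meta-learning and data reweighting all optimize one objective over the solution of another. When the data belong to agents who can talk only to their neighbors, both levels must be solved through local exchanges. The relevant costs are then local derivative evaluations and communication rounds.

Nazari, Mousavi, Tarzanagh and Michailidis [1] showed that vector messages suffice for this task. Their method, DAGM, penalizes the consensus constraints, and they analyze it for strongly convex, convex and non-convex problems. In the non-convex case they report $O(n^{-2}\epsilon^{-4}+n^{-1}\epsilon^{-2}(1-\sigma)^{-2})$ outer iterations for $n$ agents to reach gradient norm $\epsilon$. Because the penalties create a bias, the inner loop also grows polynomially in $1/\epsilon$.

Later methods attain the order $\epsilon^{-2}$ [13, 14]. The optimal joint dependence on accuracy, conditioning and network has remained unknown, and the dependence on conditioning is posed as an open problem in [2] even for $n=1$.

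This paper determines that dependence. Its contributions are as follows.

- **Gradient-only computation and vector communication.** We develop a Decentralized Hyper-gradient Tracking Method (DHTM), which needs no bound on the heterogeneity of the agents. In the non-convex case, an outer step costs $O(\sqrt\kappa)$ gradients and $O(\sqrt{\kappa/(1-\sigma)})$ rounds, with no logarithmic factor.
- **Matching lower bounds.** We show that DHTM is optimal in the non-convex case, and optimal up to one logarithm in the two convex cases. The communication bounds allow arbitrarily many local queries and messages of any size.
- **The single-machine exponent.** For $n=1$ we raise the best lower bounds by a factor $\kappa$ in the non-convex case and $\sqrt\kappa$ in the convex cases; see Table 1.

**Organization.** Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 describes the algorithm, Section 5 states the results, and Section 6 concludes. All proofs are in Sections S1 and S2.

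**Notation.** A bold letter $\mathbf u=(u_1,\dots,u_n)$ holds one vector per agent. We write $\bar u=\frac1n\sum_i u_i$, $\Pi\mathbf u=(u_i-\bar u)_i$ and $\|\mathbf u\|^2=\frac1n\sum_i\|u_i\|^2$. A single vector is identified with its $n$ copies. Matrices and higher derivatives carry the operator norm. The symbols $O$, $\Omega$, $\Theta$ and $\lesssim$ hide absolute constants only, and $\tilde O$ also hides logarithms.

## 2 Related Work

**Bilevel Optimization.** Finite-time analysis of implicit differentiation goes back to [5]. Warm starts for the lower-level problem and the associated linear system are studied in [6, 7], and finite differences replace Hessian-vector products in [8, 9]. We use both devices. The best known deterministic bound in the non-convex case is $\tilde O(\kappa^{7/2}\epsilon^{-2})$ [2, 3]; see also [10]. Accelerated methods for the convex cases appear in [4].

**Bilevel Optimization over Decentralized Networks.** The early methods [11, 12] exchange matrices, whereas [1] exchanges vectors. Gradient tracking gives $O(\epsilon^{-2})$ iterations without heterogeneity assumptions [13, 14], and [15] gives a gradient-only method. We know of no lower bound matching any of these in $\kappa$ and $\sigma$. For single-level problems, Chebyshev mixing and the splitting of a hard function between distant agents are used in [16], the latter building on [17]. Our inner solver is a variant of the accelerated gradient tracking method of Li and Lin [18], and its analysis adapts theirs.

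**Lower Bounds.** The closest work is that of Chen, Ji and Zhang [2]. They prove $\Omega(\kappa^{5/2}\epsilon^{-2})$ with a quadratic lower level and show that this is tight, up to logarithms, for that subclass. From them we take the idea of lower-level chains that both delay and amplify the upper-level variable. That idea extends [20] and the zero-chain method of [19, 21].

For noisy gradients, lower bounds of order $\epsilon^{-6}$ appear in [9, 22], and Pan and Yang [9] also report the sharp power of $\kappa$ in that model. They encode a uniformly small function $u$ through the lower-level objective $\frac12y^2+\delta\sin(y/\delta)u(x)$. Our coupling (12) is of the same type. What we add is a hard function whose pieces can all be encoded in this way, each at its own scale, with only a constant total loss.

| Hyper-objective | Earlier upper bound, $n=1$ | Earlier lower bound [2] | Our upper bound | Our lower bound |
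|---|---|---|---|---|
| $\nu$-strongly convex | $\tilde O(\kappa^2\nu^{-1/2})$ [4] | $\kappa^{3/2}\nu^{-1/2}$ | $\kappa^2\nu^{-1/2}\log\frac\kappa\nu\log\frac1\epsilon$ | $\kappa^2\nu^{-1/2}\log\frac1\epsilon$ |
| Convex | $\tilde O(\kappa^2\epsilon^{-1/2})$ [4] | $\kappa^{3/2}\epsilon^{-1/2}$ | $\kappa^2\epsilon^{-1/2}\log\frac\kappa\epsilon$ | $\kappa^2\epsilon^{-1/2}$ |
| Non-convex | $\tilde O(\kappa^{7/2}\epsilon^{-2})$ [2, 3] | $\kappa^{5/2}\epsilon^{-2}$ | $\kappa^{7/2}\epsilon^{-2}$ | $\kappa^{7/2}\epsilon^{-2}$ |

*Table 1. Oracle calls per agent for small $\epsilon$, with $\mu=1/\kappa$ and the other constants equal to one. For communication rounds, both of our columns are multiplied by $(1-\sigma)^{-1/2}$. Our convex results measure the objective gap; cited results use the accuracy measures of their sources.*

## 3 Decentralized Bilevel Optimization

Agent $i$ holds functions $f_i,g_i$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$. With $f=\frac1n\sum_if_i$ and $g=\frac1n\sum_ig_i$, the problem is
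$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_y g(x,y).\tag{1}$$

**Assumption 1 (Mixing matrix).** The matrix $W$ is nonnegative, symmetric and doubly stochastic. Its off-diagonal entries vanish outside the edges of the network, and $\sigma:=\|W-\frac1n11^\top\|<1$.

**Assumption 2.** For every $i$:

- **B1.** $\nabla f_i$ is $L_f$-Lipschitz, and $\|\nabla_yf\|\le C$ with $C>0$.
- **B2.** $g_i$ is $C^2$, and $\nabla_yg_i$ is $L$-Lipschitz in $(x,y)$ with a $\rho$-Lipschitz Jacobian.
- **B3.** $g_i(x,\cdot)$ is $\mu$-strongly convex.

Throughout, we set
$$\kappa:=L/\mu,\qquad \ell:=L_f+\rho C/\mu>0,\qquad \mathcal L:=\kappa^2\ell .$$
In the normalization of Table 1, $\mathcal L=\Theta(\kappa^3)$.

### 3.1 A Local Form of the Hyper-gradient and its Properties

Let $\nabla^2_{\cdot y}g_i\in\mathbb R^{(d_1+d_2)\times d_2}$ be the derivative of $\nabla g_i$ with respect to $y$. Evaluating all derivatives at $(x,y^*(x))$, define
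$$v^*(x):=-[\nabla^2_{yy}g]^{-1}\nabla_yf,\qquad \lambda_i(x):=\nabla f_i+\nabla^2_{\cdot y}g_i\,v^*(x).$$
For $\beta>0$, agent $i$ can compute the surrogate
$$\Lambda_i(x,y,v):=\nabla f_i(x,y)+\frac{\nabla g_i(x,y+\beta v)-\nabla g_i(x,y)}{\beta}.$$
Superscripts $x$ and $y$ denote the two blocks of these vectors. The bias of the surrogate is measured by $\vartheta:=\beta\kappa\rho C^2/(2\mu^2)$.

**Lemma 1.** *Under Assumption 2, $\frac1n\sum_i\lambda_i(x)=(\nabla\Phi(x),0)$. The maps $y^*$, $v^*$ and $\lambda_i$ are Lipschitz with constants $\kappa$, $2\mathcal L/L$ and $4\mathcal L$. Moreover,*
$$\|\Lambda_i(x',y',v')-\lambda_i(x)\|\le\ell\big(\|x'-x\|+\|y'-y^*(x)\|\big)+L\|v'-v^*(x)\|+\vartheta/\kappa .\tag{2}$$

The map $v\mapsto\Lambda_i^y(x,y,v)$ is the gradient of
$$\tilde g_i(x,y,v):=\beta^{-2}g_i(x,y+\beta v)+\langle\nabla_yf_i(x,y)-\beta^{-1}\nabla_yg_i(x,y),v\rangle .$$
This function is $\mu$-strongly convex and $L$-smooth in $v$. One solver can therefore track both $y^*$ and $v^*$.

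## 4 DHTM Algorithm

### 4.1 Accelerated Mixing and the Inner Solver

Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J=\lceil3/\sqrt{1-\sigma}\rceil$. Put $M=\mathcal T_J(W/\sigma)/\mathcal T_J(1/\sigma)$, or $M=W$ if $\sigma=0$. Applying $M$ takes at most $J$ rounds and preserves averages. Since $\mathcal T_J(1/\sigma)\ge1+J^2(1-\sigma)$,
$$\|\Pi M\mathbf u\|\le\tfrac18\|\Pi\mathbf u\|.\tag{3}$$

A *state* is a pair $U=(\mathbf u,\mathbf p)$ with $\bar p=0$, and its norm is $\|U\|_*=\|\mathbf u\|+\|\mathbf p\|/L$. We write $\theta_t=2/(t+2)$ and $\nabla\mathbf h(\mathbf w)=(\nabla h_i(w_i))_i$.

> **Algorithm 1: Solve$(\{h_i\},(\mathbf u_0,\mathbf p_0))$.** Set $\mathbf z_0=\mathbf u_0$ and $N=\lceil400\sqrt\kappa\rceil$. For $t=0,\dots,N-1$:
>
> 1. $\mathbf w_t=(1-\theta_t)\mathbf u_t+\theta_t\mathbf z_t$.
> 2. $\mathbf s_t=M(\nabla\mathbf h(\mathbf w_t)+\mathbf p_t)$ and $\mathbf p_{t+1}=\mathbf s_t-\nabla\mathbf h(\mathbf w_t)$.
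> 3. $\mathbf u_{t+1}=M(\mathbf w_t-\mathbf s_t/(2L))$ and $\mathbf z_{t+1}=M(\mathbf z_t-\mathbf s_t/(2L\theta_t))$.
>
> Return $(\mathbf w_{N-1},\mathbf p_N)$.

**Lemma 2.** *Let each $h_i$ be $\mu$-strongly convex and $L$-smooth. Let $U^\circ=(u^\circ,\mathbf p^\circ)$ be a state whose first component is common to all agents. Then Solve maps any state $U$ to a state $U^+$ with*
$$\|U^+-U^\circ\|_*\le\tfrac14\|U-U^\circ\|_*+\tfrac4\mu\|\nabla\mathbf h(u^\circ)+\mathbf p^\circ\|.$$

Contraction in this particular norm is what allows warm starts without a factor $\log\kappa$.

### 4.2 The Structure of the DHTM Algorithm

The agents keep a memory consisting of two states $Y,V$ and two arrays $\mathbf d,\mathbf s$, all initially zero.

> **Algorithm 2: Track$(\mathbf x)$.**
>
> 1. $Y\leftarrow$ Solve$(\{g_i(x_i,\cdot)\},Y)$. Let $\mathbf y$ be its first component.
> 2. $V\leftarrow$ Solve$(\{\tilde g_i(x_i,y_i,\cdot)\},V)$. Let $\mathbf v$ be its first component.
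> 3. Compute $d_i^+=\Lambda_i^x(x_i,y_i,v_i)$. Set $\mathbf s\leftarrow M(\mathbf s+\mathbf d^+-\mathbf d)$ and $\mathbf d\leftarrow\mathbf d^+$.

The targets of $Y$ and $V$ at a point $x$ are the states
$$Y^*(x)=\big(y^*(x),(-\nabla_yg_i(x,y^*(x)))_i\big),\qquad V^*(x)=\big(v^*(x),-\boldsymbol\lambda^y(x)\big).$$
We measure the error of the memory at $x$ by
$$\Psi(x):=\|\Pi\mathbf s\|+\|\mathbf d-\boldsymbol\lambda^x(x)\|+2L\|V-V^*(x)\|_*+16\kappa\ell\|Y-Y^*(x)\|_* .$$
Let $E_0$ be the value of $\Psi(0)$ for the zero memory.

**Lemma 3.** *Under Assumptions 1 and 2, $\Psi$ is $64\mathcal L$-Lipschitz and $\|\Pi\mathbf s\|+\|\bar s-\nabla\Phi(x)\|\le\Psi(x)$. The error $\Psi^+$ after a call to Track$(\mathbf x)$ satisfies*
$$\Psi^+(\bar x)\le\tfrac12\Psi(\bar x)+150\big(\mathcal L\|\Pi\mathbf x\|+\vartheta\big).$$

> **Algorithm 3: DHTM.** Call Track$(0)$ $K_0$ times, then continue in one of two modes.
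>
> *Plain mode.* Set $\mathbf x_0=0$. For $k=0,\dots,K-1$, set $\mathbf x_{k+1}=M\mathbf x_k-\alpha\mathbf s$ and call Track$(\mathbf x_{k+1})$.
>
> *Accelerated stage, with input $\mathbf u_0$, radius $R$ and length $K$.* Choose $\beta$ so that $\vartheta\le\mathcal LR/(600K^2)$. Set $K_1=\lceil\log_2(1000K^2)\rceil$ and $\mathbf z_0=\mathbf u_0$. For $t=0,\dots,K-1$:
>
> 1. Set $\mathbf w_t=M^{K_1}((1-\theta_t)\mathbf u_t+\theta_t\mathbf z_t)$ and call Track$(\mathbf w_t)$ $K_1$ times.
> 2. Set $\mathbf z_{t+1}=\mathbf z_t-\mathbf s/(4\mathcal L\theta_t)$ and $\mathbf u_{t+1}=(1-\theta_t)\mathbf u_t+\theta_t\mathbf z_{t+1}$.
>
> Return $M\mathbf u_K$. The first stage has input $0$, and its $\beta$ is also used in the $K_0$ initial calls.

## 5 Convergence Analysis

We say that a run has *cost* $\mathcal N$ if each agent evaluates $O(\mathcal N)$ gradients and there are $O(\mathcal N/\sqrt{1-\sigma})$ communication rounds. In each round an agent broadcasts one vector of dimension $d_1$ or $d_2$ to its neighbors. One call to Track has cost $\sqrt\kappa$. Assumptions 1 and 2 are in force throughout this section.

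**Theorem 1 (Strongly convex).** *Let $\Phi$ be $\nu$-strongly convex with minimizer $x^*$, where $\|x^*\|\le R$. Take $K_0=\lceil\log_2(2+E_0/(\mathcal LR))\rceil$. Run successive stages of length $K=\lceil12\sqrt{\mathcal L/\nu}\rceil$ and radii $R,R/2,R/4,\dots$, each starting from the previous output. An output $\mathbf u$ with $\Phi(\bar u)-\Phi(x^*)\le\epsilon$ is reached at cost*
$$\sqrt{\frac{\kappa\mathcal L}{\nu}}\,\log\Big(2+\frac{\mathcal L}{\nu}\Big)\log\Big(2+\frac{\nu R^2}{\epsilon}\Big)+\sqrt\kappa K_0 .$$

**Theorem 2 (Convex).** *Let $\Phi$ be convex with a minimizer $x^*$, where $\|x^*\|\le R$, and let $\epsilon\le\mathcal LR^2$. With $K_0$ as above, one stage of length $K=\lceil4\sqrt{\mathcal LR^2/\epsilon}\rceil$ gives $\Phi(\bar u)-\Phi(x^*)\le\epsilon$ at cost*
$$\sqrt{\frac{\kappa\mathcal LR^2}{\epsilon}}\,\log\Big(2+\frac{\mathcal LR^2}{\epsilon}\Big)+\sqrt\kappa K_0 .$$

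**Theorem 3 (Non-convex).** *Let $\Phi(0)-\inf\Phi\le\Delta$, with $\Delta>0$. Run the plain mode with*
$$\alpha=\frac1{1200\mathcal L},\qquad\vartheta\le\frac\epsilon{4800},\qquad K_0=\Big\lceil\log_2\Big(2+\frac{16E_0}\epsilon\Big)\Big\rceil,\qquad K=\Big\lceil\frac{4\cdot10^4\mathcal L\Delta}{\epsilon^2}\Big\rceil .$$
*Then $\frac1K\sum_{k<K}\|\nabla\Phi(\bar x_k)\|^2\le\epsilon^2$ and $\frac1K\sum_{k<K}\|\Pi\mathbf x_k\|^2\le\epsilon^2/\mathcal L^2$. The cost is*
$$\kappa^{5/2}\Big(L_f+\frac{\rho C}{\mu}\Big)\frac{\Delta}{\epsilon^2}+\sqrt\kappa K_0 .$$

### 5.1 Comparison with All Deterministic Decentralized Methods

A *deterministic decentralized algorithm* is a sequence of $Q_{\rm o}$ oracle steps and $Q_{\rm c}$ communication steps. The sequence may depend on the network, the problem constants and $\epsilon$, but not on the dimensions.

In an oracle step, each agent chooses a point and a direction. It receives $f_i,g_i,\nabla f_i,\nabla g_i$ at the point, and the product of $\nabla^2g_i$ with the direction. In a communication step, each agent sends arbitrary messages to its neighbors. At the end, each agent outputs a point. All these choices are arbitrary functions of what the agent has seen.

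The algorithm *succeeds* if the linear span of all outputs and all queried $x$-vectors contains an $\epsilon$-solution. This criterion covers network averages and time averages, and hence the guarantees of Theorems 1–3.

**Theorem 4 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix the constants of Assumption 2 with $\kappa\ge480$, and consider one of three classes.*

1. *$\Phi$ is $\nu$-strongly convex with $0<\nu\le L_f$ and $\|x^*\|\le R$, and $\epsilon$ is sufficiently small. Put $\mathcal N=\sqrt{\kappa\mathcal L/\nu}\,\log(1/\epsilon)$.*
2. *$\Phi$ is convex with $\|x^*\|\le R$, and $\epsilon$ is sufficiently small. Put $\mathcal N=\sqrt{\kappa\mathcal LR^2/\epsilon}$.*
3. *$\Phi(0)-\inf\Phi\le\Delta$ and $\epsilon\le c\min\{\sqrt{\mathcal L\Delta},\ \kappa C^3/(\ell\Delta)\}$. Put $\mathcal N=\sqrt\kappa\,\mathcal L\Delta/\epsilon^2$.*

*An $\epsilon$-solution means $\Phi(x)-\inf\Phi\le\epsilon$ in cases 1 and 2, and $\|\nabla\Phi(x)\|\le\epsilon$ in case 3.*

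*On every network, an algorithm that succeeds on the whole class has $Q_{\rm o}\ge c\,\mathcal N$. For every $\sigma\in[0,1)$, there is a network with mixing rate $\sigma$ on which every such algorithm has $Q_{\rm c}\ge c\,\mathcal N/\sqrt{1-\sigma}$.*

The thresholds on $\epsilon$ in cases 1 and 2 depend only on the problem constants. In the normalization of Table 1, case 3 covers every $\epsilon\le c/2$, uniformly in $\kappa$.

The hard instances have $E_0\le8\kappa C$, so the initialization term $\sqrt\kappa K_0$ is of lower order on them. They also have $\|\nabla_yf_i\|\le C$ for every $i$, and their full Hessians $\nabla^2g_i$ are bounded by $L$ and $\rho$-Lipschitz. In case 3, $f$ does not depend on $x$, so for $n=1$ they belong to the class studied in [2].

The oracle bound holds for every $n$. Hence, in this model, no factor $1/n$ can be gained when $\Delta$ refers to the averaged objective. The initial gap in [1] is instead that of a sum over the agents.

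## 6 Conclusion

For small $\epsilon$, and apart from a logarithmic initialization, the deterministic complexity of non-convex decentralized bilevel programming is $\Theta(\kappa^{5/2}(L_f+\rho C/\mu)\Delta\epsilon^{-2})$ oracle calls per agent. On the worst network of a given spectral gap, the number of rounds is larger by $\Theta((1-\sigma)^{-1/2})$. We have not removed the remaining logarithm in Theorems 1 and 2. Our lower bounds do not address randomized algorithms or fixed dimension.

---

# Supplementary Material

## S1 Proofs of the Main Theorems

We begin with three technical lemmas, which are proved in Section S2.

**Lemma 4.** *Let $\Phi$ be convex with minimizer $x^*$. Suppose a stage starts with $\|\bar u_0-x^*\|\le R$, $\|\Pi\mathbf u_0\|\le R$ and $\Psi(x^*)\le300\mathcal LR$. Then its output $\mathbf u$ and final memory satisfy*
$$\Phi(\bar u)-\Phi(x^*)\le16\mathcal LR^2/K^2,\qquad\|\Pi\mathbf u\|\le R/2,\qquad\Psi(x^*)\le150\mathcal LR .$$

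For the lower bounds, we measure a $C^3$ function at a point by
$$|F|_r:=\sum_{k=0}^3\frac{r^k}{k!}\|\nabla^kF\|.$$
If $r$ is itself a function, its value at that point is used. The Leibniz rule gives $|FG|_r\le|F|_r|G|_r$. The chain rule gives $|\psi\circ F|_r\lesssim1$ whenever $|F|_r\lesssim1$ and $\psi,\psi',\psi'',\psi'''$ are $O(1)$ at the value of $F$.

Fix a sufficiently large absolute constant $c_0$. A *layered chain* of length $T$ and depth $S$ consists of $C^3$ functions $H_s$ and $r_s$ of $(p,q)\in\mathbb R^T\times\mathbb R^T$, for $0\le s\le S$, with two properties.

- **(C1)** We have $H_s(0)=0$, and everywhere
$$r_s\ge2^{0.7(s-1)},\qquad|r_s|_{r_s}\le c_0r_s,\qquad|H_s|_{r_s}\le c_02^{0.3s}r_s .$$
- **(C2)** For each $j$, consider any point where $q_j,p_{j+1},q_{j+1},\dots,p_T,q_T$ vanish. Near it, every $H_s$ and $r_s$ is unchanged when these variables change sign simultaneously.

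The *profile* of the chain is $H(a):=\sum_sH_s(a,a)$, for $a\in\mathbb R^T$.

**Lemma 5.**

*(a) For $T=2^S$, there is a layered chain of length $T$ and depth $S+1$ whose profile satisfies $H\ge-100T$, and $\|\nabla H(a)\|\ge1$ whenever $a_T=0$.*

*(b) For every $T$, there is a layered chain of depth $0$ with the convex profile*
$$H(a)=\Big(1+\sum_{j=1}^T(a_{j-1}-a_j)^2\Big)^{1/2}-\sqrt2,\qquad a_0:=1 .$$

**Lemma 6.** *There are absolute constants $c_1\ge1$ and $c_2,c_3>0$, and for each $\kappa\ge480$ a number $\hat\kappa\in[\kappa/120,\kappa/20]$, with the following property. Take a layered chain of length $T\ge2$ and depth $S$, and numbers*
$$0<\gamma\le c_2C\,2^{-S/3},\qquad\delta=c_1\gamma/\ell,\qquad0\le\nu\le L_f .$$
*Consider an algorithm with $Q_{\rm o}\le c_3\sqrt\kappa\,T$ on any network, or with $Q_{\rm c}\le c_3\sqrt{\kappa/(1-\sigma)}\,T$ on a certain network that depends only on its mixing rate $\sigma$. Then there are an instance satisfying Assumption 2 and a matrix $X$ with $T$ orthonormal columns such that*
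$$\Phi(x)=\gamma\delta\,H(\hat\kappa X^\top x/\delta)+\tfrac\nu2\|x\|^2,\tag{4}$$
*and all outputs and queried $x$-vectors are orthogonal to the last column of $X$. The instance has the additional properties listed after Theorem 4.*

### S1.1 Proofs of Theorems 1 and 2

By Lemma 3, the initial calls give $\Psi(0)\le2^{-K_0}E_0+300\vartheta\le2\mathcal LR$, and hence $\Psi(x^*)\le66\mathcal LR$. So Lemma 4 applies to the first stage. A stage has cost $\sqrt\kappa KK_1$, which proves Theorem 2.

In Theorem 1, a stage of radius $R$ ends with objective gap at most $\nu R^2/9$. Strong convexity then gives $\|\bar u-x^*\|\le R/2$. All hypotheses of Lemma 4 therefore hold again with radius $R/2$, and $O(\log(2+\nu R^2/\epsilon))$ stages suffice. ∎

### S1.2 Proof of Theorem 3

Let $\Psi_k$ be the value of $\Psi(\bar x_k)$ just before $\mathbf x_{k+1}$ is formed. Put $G_k=\|\nabla\Phi(\bar x_k)\|$, $m_0=0$ and
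$$m_k=\mathcal L\big(\|\Pi\mathbf x_k\|+\|\bar x_k-\bar x_{k-1}\|\big)\qquad(k\ge1).$$
Lemma 3 and (3) give $\Psi_0\le2^{-K_0}E_0+300\vartheta\le\epsilon/8$ and
$$\Psi_k\le\tfrac12\Psi_{k-1}+150(m_k+\vartheta),\qquad m_k\le\tfrac18m_{k-1}+\alpha\mathcal L(\Psi_{k-1}+G_{k-1}).$$
In particular, $\Psi_k\le\epsilon/8+150\sum_{j\le k}2^{j-k}m_j$. Write $[a]=(\frac1K\sum_{k<K}a_k^2)^{1/2}$. The triangle inequality yields
$$[\Psi]\le\epsilon/8+300[m],\qquad[m]\le\tfrac87\alpha\mathcal L([\Psi]+[G])\le\tfrac1{900}([\Psi]+[G]).$$
Hence $[\Psi]\le\frac3{16}\epsilon+\frac12[G]$.

Since $\nabla\Phi$ is $4\mathcal L$-Lipschitz and $\alpha\le1/(4\mathcal L)$,
$$\Phi(\bar x_{k+1})\le\Phi(\bar x_k)-\tfrac\alpha2G_k^2+\tfrac\alpha2\Psi_k^2 .$$
Summing over $k$ gives $[G]\le\sqrt{2\Delta/(\alpha K)}+[\Psi]$. Therefore
$$[G]\le98\sqrt{\mathcal L\Delta/K}+\tfrac38\epsilon\le\epsilon .$$
It follows that $[m]\le\epsilon$, which is the consensus bound. There are $K_0+K$ calls to Track. ∎

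### S1.3 Proof of Theorem 4

We apply Lemma 6 and write $a=\hat\kappa X^\top x/\delta$. Every point in the span available to the algorithm has $a_T=0$. In each case, it suffices to choose $T=\Theta(\mathcal N/\sqrt\kappa)$ so that no such point is an $\epsilon$-solution.

**Case 1.** Use Lemma 5(b), and put $\tau=c_1\nu/(\ell\hat\kappa^2)=\Theta(\nu/\mathcal L)$. The minimizer of $\Phi$ lies in the range of $X$, where $\Phi=\gamma\delta(H(a)+\frac\tau2\|a\|^2)$. Comparison with $a=0$ shows that $H(a^*)\le0$ and $\|a^*\|\le\tau^{-1/2}$. We can therefore fix $\gamma\le c_2C$, independently of $T$ and $\epsilon$, so that $\|x^*\|\le R$.

Let $\tau'=\tau(H(a^*)+\sqrt2)\in[\tau,2\tau]$. The optimality conditions are
$$a^*_{j-1}+a^*_{j+1}=(2+\tau')a^*_j\quad(1\le j\le T),\qquad a^*_0=1,\quad a^*_{T+1}:=a^*_T .$$
Their solution is
$$a_j^*=\frac{\cosh(\omega(T+\frac12-j))}{\cosh(\omega(T+\frac12))},\qquad2\cosh\omega=2+\tau',\quad\omega>0 .$$
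Here $\omega\le\sqrt{2\tau}$ and $a_T^*\ge e^{-\omega T}$. By strong convexity, any point with $a_T=0$ has gap at least $\frac12\gamma\delta\tau e^{-3\sqrt\tau T}$. For small $\epsilon$, this exceeds $\epsilon$ when $T=\lfloor\log(1/\epsilon)/(6\sqrt\tau)\rfloor$.

**Case 2.** Use Lemma 5(b) with $\nu=0$, $\delta=\hat\kappa R/\sqrt T$ and $\gamma=\ell\delta/c_1$. The minimizer $a=(1,\dots,1)$ corresponds to a point of norm $R$. If $a_T=0$, then $\sum_j(a_{j-1}-a_j)^2\ge1/T$, so the gap is at least
$$\frac{\gamma\delta}{3T}=\frac{\ell\hat\kappa^2R^2}{3c_1T^2}.$$
Take the largest $T$ for which this exceeds $\epsilon$. For small $\epsilon$ we have $T\ge2$ and $\gamma\le c_2C$.

**Case 3.** Use Lemma 5(a) with $\nu=0$ and $\gamma=2\epsilon/\hat\kappa$. Let $T$ be the largest power of two with $100c_1\gamma^2T\le\ell\Delta$. The first restriction on $\epsilon$ gives $T\ge2$ and $T=\Theta(\mathcal L\Delta/\epsilon^2)$. The second gives
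$$2T\gamma^3\le\gamma\ell\Delta\le240\,\epsilon\ell\Delta/\kappa\le(c_2C)^3,$$
which is the condition on $\gamma$ in Lemma 6. Finally, $\Phi(0)-\inf\Phi\le100T\gamma\delta\le\Delta$, and $a_T=0$ implies $\|\nabla\Phi(x)\|=\gamma\hat\kappa\|\nabla H(a)\|\ge2\epsilon$. ∎

## S2 Proofs of Auxiliary Lemmas

### S2.1 Proof of Lemma 1

Differentiating $\nabla_yg(x,y^*(x))=0$ gives the identity for $\frac1n\sum_i\lambda_i$ and the bound $\|\nabla y^*\|\le\kappa$. Also $\|v^*\|\le C/\mu$.

For fixed $v$ with $\|v\|\le C/\mu$, the map $(x,y)\mapsto\nabla f_i+\nabla^2_{\cdot y}g_i\,v$ is $\ell$-Lipschitz. Along the graph of $y^*$ it is therefore $2\kappa\ell$-Lipschitz in $x$. Thus $v^*(x)$ solves the linear system defining $v^*(x')$ with residual at most $2\kappa\ell\|x-x'\|$. This gives the constant $2\kappa\ell/\mu=2\mathcal L/L$ for $v^*$, and then $2\kappa\ell+2\mathcal L\le4\mathcal L$ for $\lambda_i$.

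For (2), first replace $v'$ by $v^*(x)$, using that $\Lambda_i$ is $L$-Lipschitz in $v$. Next replace the difference quotient by the derivative, at a cost of at most $\beta\rho(C/\mu)^2/2=\vartheta/\kappa$. Finally, move $(x',y')$ to $(x,y^*(x))$ using the $\ell$-Lipschitz bound. ∎

### S2.2 Proof of Lemma 2

Dividing $h_i$ and $\mathbf p$ by $L$, we may assume $L=1$. Let $u^*$ minimize $h=\frac1n\sum_ih_i$, and put $U^*=(u^*,-\nabla\mathbf h(u^*))$ and $E=\|U-U^*\|_*$. We first show that $\|U^+-U^*\|_*\le E/4$.

Define
$$\delta_t=h(\bar u_t)-h(u^*),\quad r_t=\|\bar z_t-u^*\|,\quad m_t=\|\Pi\mathbf u_t\|+\theta_t\|\Pi\mathbf z_t\|,\quad\tau_t=\|\Pi\mathbf s_t\|,$$
and note that $\|\Pi\mathbf w_t\|\le m_t$. In this proof, $[a]^2=\sum_{t<N}a_t^2/\theta_t^2$. Delaying a sequence by one index multiplies $[\cdot]$ by at most $3/2$.

**Averages.** Since $M$ preserves averages, $\bar p_t=0$ for all $t$. The affine function
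$$A_t(u)=\tfrac1n\textstyle\sum_i\big(h_i(w_{i,t})+\langle\nabla h_i(w_{i,t}),u-w_{i,t}\rangle\big)$$
therefore has gradient $\bar s_t$, and $0\le h(u)-A_t(u)\le\frac12\|u-\mathbf w_t\|^2$. Put $B_t=h(\bar u_t)-A_t(\bar u_t)$.

We have $\bar u_{t+1}=\bar w_t-\bar s_t/2=(1-\theta_t)\bar u_t+\theta_t\bar z_{t+1}$ and $\bar s_t=2\theta_t(\bar z_t-\bar z_{t+1})$. Hence
$$\begin{aligned}\delta_{t+1}&\le(1-\theta_t)(\delta_t-B_t)+\theta_t\langle\bar s_t,\bar z_{t+1}-u^*\rangle+\tfrac18\|\bar s_t\|^2+\tfrac12m_t^2\\&=(1-\theta_t)(\delta_t-B_t)+\theta_t^2(r_t^2-r_{t+1}^2)-\tfrac18\|\bar s_t\|^2+\tfrac12m_t^2 .\end{aligned}$$
Divide by $\theta_t^2$ and sum, using $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$:
$$\frac{\delta_N}{\theta_{N-1}^2}+\sum_{t<N}\frac{(1-\theta_t)B_t+\frac18\|\bar s_t\|^2}{\theta_t^2}\le\Sigma^2:=E^2+\tfrac12[m]^2 .\tag{5}$$

**Disagreement.** Let $G_0=\|\nabla\mathbf h(\mathbf u_0)+\mathbf p_0\|\le E$, and let $G_t=\|\nabla\mathbf h(\mathbf w_t)-\nabla\mathbf h(\mathbf w_{t-1})\|$ for $t\ge1$. Smoothness and convexity of each $h_i$ give $\|\nabla\mathbf h(\mathbf w_t)-\nabla\mathbf h(\bar u_t)\|^2\le2B_t$. So for $t\ge1$,
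$$G_t\le\sqrt{2B_t}+\|\bar u_t-\mathbf w_{t-1}\|\le\sqrt{2B_t}+\tfrac12\|\bar s_{t-1}\|+m_{t-1}.$$
Since $1-\theta_t\ge1/3$ for $t\ge1$, (5) implies
$$[G]\le E+\big(\sqrt6+\tfrac34\sqrt8\big)\Sigma+\tfrac32[m]\le6E+5[m].$$

By (3), $\tau_t\le\frac18(\tau_{t-1}+G_t)$ with $\tau_{-1}=0$, and $m_{t+1}\le\frac14m_t+\frac18\tau_t$ with $m_0\le2E$. Consequently,
$$[\tau]\le\tfrac2{13}[G]\le E+[m],\qquad[m]\le2E+\tfrac38[m]+\tfrac3{16}[\tau].$$
These inequalities give $[m]\le5E$, $[\tau]\le6E$ and $\sqrt2\,\Sigma\le5.2E$.

**The output.** Write $\theta=\theta_{N-1}\le2/N$. By (5) and strong convexity, $\|\bar u_N-u^*\|\le5.2\sqrt\kappa\,\theta E$ and $\|\bar s_{N-1}\|\le10.4\,\theta E$. Therefore
$$\|\mathbf w_{N-1}-u^*\|\le16\sqrt\kappa\,\theta E,\qquad\|\mathbf s_{N-1}\|\le17\,\theta E .$$
Since $\mathbf p_N=\mathbf s_{N-1}-\nabla\mathbf h(\mathbf w_{N-1})$,
$$\|U^+-U^*\|_*\le2\|\mathbf w_{N-1}-u^*\|+\|\mathbf s_{N-1}\|\le98\sqrt\kappa\,E/N\le E/4 .$$

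Finally, let $\xi=\|\nabla\mathbf h(u^\circ)+\mathbf p^\circ\|$. Averaging gives $\|\nabla h(u^\circ)\|\le\xi$. Hence $\|u^\circ-u^*\|\le\xi/\mu$ and $\|U^\circ-U^*\|_*\le3\xi/\mu$. The triangle inequality finishes the proof. ∎

### S2.3 Proof of Lemma 3

By Lemma 1, $Y^*$ is $3\kappa$-Lipschitz and $V^*$ is $(6\mathcal L/L)$-Lipschitz in $\|\cdot\|_*$. So $\Psi$ has Lipschitz constant $(4+12+48)\mathcal L$. Track preserves the identity $\bar s=\bar d$, which gives the second claim.

For the contraction, put $u=\mathcal L\|\Pi\mathbf x\|+\vartheta$ and
$$A=\kappa\ell\|Y-Y^*(\bar x)\|_*,\quad B=L\|V-V^*(\bar x)\|_*,\quad e=\|\mathbf d-\boldsymbol\lambda^x(\bar x)\|,\quad\tau=\|\Pi\mathbf s\|.$$
Apply Lemma 2 to the two calls of Solve, with reference states $Y^*(\bar x)$ and $V^*(\bar x)$. The first residual $\|\nabla\mathbf h(u^\circ)+\mathbf p^\circ\|$ is at most $L\|\Pi\mathbf x\|$. By (2), the second is at most $(u+A^+)/\kappa$. Using (2) and (3) for the last step of Track, we obtain
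$$\begin{aligned}A^+&\le\tfrac14A+4u,\\ B^+&\le\tfrac14B+4(u+A^+)\le\tfrac14B+A+20u,\\ e^+&\le B^++A^++u\le\tfrac14B+\tfrac54A+25u,\\ \tau^+&\le\tfrac18(\tau+e+e^+).\end{aligned}$$
Since $\Psi(\bar x)=\tau+e+2B+16A$, these bounds give
$$\Psi^+(\bar x)\le\tfrac18(\tau+e)+B+8A+150u\le\tfrac12\Psi(\bar x)+150u .\qquad∎$$

### S2.4 Proof of Lemma 4

Put $\zeta=\mathcal LR/K^2$, $r_t=\|\bar z_t-x^*\|$ and $\delta_t=\Phi(\bar u_t)-\Phi(x^*)$. Note that $\sum_{t<K}\theta_t^{-1}\le K^2$. We show by induction that, at the start of step $t$,
$$\Psi(x^*)\le300\mathcal LR,\qquad r_j\le2R\ \text{ and }\ \|\Pi\mathbf z_j\|\le2R\quad(j\le t).$$

Assume these bounds. Since $\mathbf u_t$ is a convex combination of $\mathbf z_0,\dots,\mathbf z_t$, we have $\|\bar w_t-x^*\|\le2R$ and $\|\Pi\mathbf w_t\|\le2R\,8^{-K_1}$. By Lemma 3, after the $K_1$ calls to Track,
$$\Psi(\bar w_t)\le428\cdot2^{-K_1}\mathcal LR+300\big(2\cdot8^{-K_1}\mathcal LR+\vartheta\big)\le\zeta .$$
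It follows that $\Psi(x^*)\le129\mathcal LR$ and $\|\Pi\mathbf z_{t+1}\|\le R+\zeta K^2/(4\mathcal L)\le2R$.

We also have $\|\bar s-\nabla\Phi(\bar w_t)\|\le\zeta$ and $\bar s=4\mathcal L\theta_t(\bar z_t-\bar z_{t+1})$. Convexity and $4\mathcal L$-smoothness give
$$\begin{aligned}\delta_{t+1}&\le(1-\theta_t)\delta_t+\theta_t\langle\nabla\Phi(\bar w_t),\bar z_{t+1}-x^*\rangle+2\mathcal L\theta_t^2\|\bar z_{t+1}-\bar z_t\|^2\\&\le(1-\theta_t)\delta_t+2\mathcal L\theta_t^2(r_t^2-r_{t+1}^2)+\theta_t\zeta r_{t+1}.\end{aligned}$$
Telescoping as in (5),
$$\delta_{t+1}/\theta_t^2+2\mathcal Lr_{t+1}^2\le2\mathcal LR^2+\mathcal LR\max_{j\le t+1}r_j .\tag{6}$$
If $r_{t+1}>2R$, then (6) gives $2r_{t+1}^2\le2R^2+Rr_{t+1}$, which is impossible. This closes the induction.

At $t=K-1$, (6) gives $\delta_K\le16\mathcal LR^2/K^2$. The final application of $M$ reduces the disagreement to at most $R/4$. ∎

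### S2.5 Proof of Lemma 5

**Part (a).** The usual non-convex chain [19] has values of order $T$ and varies on a length scale of order one, so it violates (C1). We instead locate the active coordinate by binary search, using soft gates as in [23]. Nodes near the root contribute large values but vary slowly.

**Construction.** Fix smooth nondecreasing functions $b,\pi:\mathbb R\to[0,1]$ such that

- $b=0$ on $(-\infty,1/4]$, $b=1$ on $[2,\infty)$, and $b'\ge1$ on $[1/2,1]$;
- $\pi=0$ on $(-\infty,2/3]$ and $\pi=1$ on $[1,\infty)$.

For $0\le s\le S$, let $r_s=2^{0.7s}$, so that $\frac12r_s<r_{s-1}<\frac23r_s$. Put $A_0=6$ and $A_s=2A_{s-1}+3\cdot2^{0.95s}$. Then
$$A_s\le2^s\Big(6+3\sum_{t\ge1}2^{-t/20}\Big)\le100\cdot2^s .$$

The nodes of the tree are the dyadic intervals $I\subseteq[T]:=\{1,\dots,T\}$. For each of them, set
$$N_I=\Big(\sum_{j\in I}\max\{0,-1-q_j\}^4\Big)^{1/4}.$$
At a leaf, define $\Gamma_{\{j\}}=6\,b((p_j+5)/6)$. Now let $|I|=2^s$ with $s\ge1$. Let $I^-$ and $I^+$ be its left and right halves, and let $i=\max I^-$ and $j=\max I$. Define $\pi_I=\pi(q_i/r_s)$ and
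$$B_I=r_s\Big(b(q_i/r_s)+b(q_j/r_s)+2^{s/4}\big(1-b(N_I/r_s)\big)\Big),\tag{7}$$
$$\Gamma_I=(1-\pi_I)\Gamma_{I^-}+\pi_I(\Gamma_{I^+}+A_{s-1})+B_I .\tag{8}$$

By induction, $0\le\Gamma_I\le A_s$. In particular, $\Gamma_{I^+}+A_{s-1}\ge\Gamma_{I^-}$. A second induction then shows that $\Gamma_I-B_I$ is nondecreasing in every variable, as is each of the three terms of $B_I$.

Define weights by $\omega_{[T]}=1$, $\omega_{I^-}=(1-\pi_I)\omega_I$ and $\omega_{I^+}=\pi_I\omega_I$. Let $e_I=\Gamma_I$ at the leaves, and $e_I=A_{s-1}\pi_I+B_I$ otherwise. Unrolling (8) gives $\Gamma_{[T]}=\sum_I\omega_Ie_I$. The layers are
$$H_s=\sum_{|I|=2^s}\big((\omega_Ie_I)(0)-\omega_Ie_I\big)\qquad(0\le s\le S),$$
$$r_{S+1}=(r_S^4+N_{[T]}^4)^{1/4},\qquad H_{S+1}=2T^{1/4}(r_{S+1}-r_S).$$
On the diagonal $p=q=a$, we have $H=\Gamma_{[T]}(0)-\Gamma_{[T]}+H_{S+1}\ge-100T$.

**The gradient bound.** In this step, all functions are restricted to the diagonal and differentiated in $a$. Where $N_I>0$, its gradient has $\ell_{4/3}$-norm one, so Hölder's inequality gives
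$$\|\nabla N_I\|\ge|I|^{-1/4}.\tag{9}$$
We claim that, for $|I|=2^s$,
$$a_{\max I}\le r_s\ \text{ and }\ N_I\le r_s\quad\Longrightarrow\quad\|\nabla\Gamma_I\|\ge1 .\tag{10}$$
At a leaf $\{j\}$, the hypotheses say that $a_j\in[-2,1]$, and there the derivative is at least one.

Let $s\ge1$. The gradient of $\Gamma_I$ is the sum of four componentwise nonnegative vectors, coming from $\Gamma_I-B_I$ and the three terms of (7). It suffices that one of them has norm at least one. If one of $a_i,a_j,N_I$ lies in $[r_{s-1},r_s]$, then the corresponding term of (7) does, by the choice of $b$ and (9).

Otherwise $a_j<r_{s-1}$ and $N_I<r_{s-1}$, and there are two possibilities.

- If $a_i<r_{s-1}$, then $\pi_I=0$ near $a$, and the induction hypothesis applies to $I^-$.
- If $a_i>r_s$, then $\pi_I=1$ near $a$, and the induction hypothesis applies to $I^+$.

This proves (10).

Now let $a_T=0$. The vectors $\nabla\Gamma_{[T]}$ and $-\nabla H_{S+1}$ are componentwise nonnegative, and their sum is $-\nabla H$. If $N_{[T]}\le r_S$, the first has norm at least one by (10). Otherwise, (9) gives
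$$\|\nabla H_{S+1}\|\ge2(N_{[T]}/r_{S+1})^3\ge2^{1/4}.$$
In both cases $\|\nabla H(a)\|\ge1$.

**Property (C1).** The function $N_I^4$ is $C^3$, and $\|\nabla^k(N_I^4)\|\le24N_I^{4-k}$ for $k\le3$. So for any number $r>0$,
$$|N_I^4/r^4|_r\lesssim1\quad\text{wherever }N_I\le2r.\tag{11}$$
The term $b(N_I/r_s)$ is a fixed smooth function of $N_I^4/r_s^4$, and it is constant where $N_I\ge2r_s$. Hence $|e_I|_{r_s}\lesssim2^s$ for $|I|=2^s$.

A gate at a node of size $2^t$, with $t>s$, satisfies $|\pi_I|_{r_s}+|1-\pi_I|_{r_s}\le1+O(r_s/r_t)$. Descending from the root and using submultiplicativity,
$$\sum_{|I|=2^s}|\omega_I|_{r_s}\le\prod_{t>s}\big(1+O(2^{-0.7(t-s)})\big)\lesssim1 .$$
Thus $|H_s|_{r_s}\lesssim2^s=2^{0.3s}r_s$ for $s\le S$.

For the last layer, let $r$ be the value of $r_{S+1}$ at the point under consideration. Apply (11), and compose $r_{S+1}^4/r^4$ with the fourth root at the value $1$. This gives $|r_{S+1}|_r\lesssim r$. Hence $|H_{S+1}|_r\lesssim T^{1/4}r\le2^{0.3(S+1)}r$.

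**Property (C2).** Every function above is independent of $q_i$ while $|q_i|<1/4$. The variable $p_i$ occurs only in $\omega_{\{i\}}e_{\{i\}}$. For $i\ge2$, the smallest dyadic interval containing $i-1$ and $i$ contributes a factor $\pi(q_{i-1}/r_t)$ to $\omega_{\{i\}}$. This factor vanishes near $q_{i-1}=0$. So near the points in (C2), the layers do not depend on the listed variables at all.

**Part (b).** Put $q_0=1$, $\mathcal Q=\sum_{j=1}^T(q_{j-1}-p_j)^2$, $r_0=\sqrt{1+\mathcal Q}$ and $H_0=r_0-\sqrt2$. We have $\|\nabla\mathcal Q\|\le3r_0$, $\|\nabla^2\mathcal Q\|\le4$ and $\nabla^3\mathcal Q=0$. Composition with the square root gives (C1), as for the last layer above. The sign change in (C2) preserves each square in $\mathcal Q$. Up to a constant, the profile is the norm of an affine map, so it is convex. ∎

### S2.6 Proof of Lemma 6

We first work with variables $x\in\mathbb R^T$, $y=(y_{j,t})\in\mathbb R^{T\times m}$ and $w\in\mathbb R^{S+1}$. The lower-level variable is $(y,w)$. Here $m$ is the largest even integer with $m^2\le\kappa/120$, so $m\ge2$ and $m=\Theta(\sqrt\kappa)$.

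**Step 1: delay and amplification.** Let $\varpi_1=\varpi_m=m$, and let $\varpi_t=1$ for the other $t$. With $\xi_{j,t}=y_{j,t}/\sqrt{\varpi_t}$, define
$$G(x,y)=\frac L{10}\sum_{j=1}^T\Big(\frac12\sum_{t=1}^{m-1}(\xi_{j,t}-\xi_{j,t+1})^2-x_jy_{j,1}\Big).$$
Let $G_{\rm ev}$ consist of the squares with even $t$, and let $G_{\rm od}=G-G_{\rm ev}$. Both are convex in $y$. Their Hessians have norm at most $0.2L$ and $0.3L$, respectively.

Let $\hat y(x)$ minimize $\mu\|y\|^2+G(x,y)$. Its $j$th block is $x_j$ times a fixed vector $\hat y\in\mathbb R^m$. In the coordinates $\xi_t=\hat y_t/\sqrt{\varpi_t}$, summing the optimality conditions gives
$$\xi_t-\xi_{t+1}=\frac{20}\kappa\sum_{t'>t}\varpi_{t'}\xi_{t'},\qquad\frac{20}\kappa\sum_t\varpi_t\xi_t=\sqrt m .$$
By backward induction, all $\xi_t$ have the sign of $\xi_m$, which is positive by the second equation. Hence $0<\xi_t-\xi_{t+1}\le\sqrt m$ and $m\xi_1\le\sum_t\varpi_t\xi_t\le3m\xi_1$. It follows that
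$$\kappa/60\le\hat y_1\le\kappa/20,\qquad0\le\hat y_1-\hat y_m\le m^2\le\kappa/120 .$$

Set $\hat\kappa=\hat y_m$, and from now on evaluate the layered chain at
$$p_j=\frac{\hat y_m}{\hat y_1}\cdot\frac{y_{j,1}}\delta,\qquad q_j=\frac{y_{j,m}}\delta .$$
The map $y\mapsto(p,q)$ has norm at most $1/\delta$. At $y=\hat y(x)$ it gives $p=q=\hat\kappa x/\delta$.

**Step 2: encoding the layers.** We construct functions $F(y,w)$ and $\mathcal R(y,w)$ with
$$\|\nabla F\|\le\frac C3,\qquad\|\nabla^2F\|\le\frac{L_f}3,\qquad\|\nabla^2\mathcal R\|\le\frac\mu3,\qquad\|\nabla^3\mathcal R\|\le\frac\rho3 .$$
The averaged objectives will be
$$f=\tfrac\nu2\|x\|^2+F,\qquad g=\mu(\|y\|^2+\|w\|^2)+G+\mathcal R .$$

*Suppose first that $L_f\ge\ell/2$.* Take $\mathcal R=0$ and $F=\gamma\delta\sum_sH_s(p,q)$. By (C1),
$$\|\nabla F\|\lesssim\gamma2^{0.3S}\le c_2C,\qquad\|\nabla^2F\|\lesssim\frac\gamma\delta\sum_s2^{-0.4s}\lesssim\frac{L_f}{c_1}.$$
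The required bounds hold for large $c_1$ and small $c_2$. The lower-level solution is $(\hat y(x),0)$, so (4) holds with $X=I$.

*Otherwise $\rho C/\mu>\ell/2$.* We store layer $s$ in the coordinate $w_s$. Put
$$\varsigma_s=2^{-s/30}/15,\qquad F=C\sum_s\varsigma_sw_s,\qquad P_s=\frac{\gamma H_s}{C\varsigma_s}.$$
Then $F$ is linear and $\sum_s\varsigma_s^2\le1/9$. By (C1), $|P_s|_{r_s}\le\eta_sr_s$, where $\eta_s=15c_0(\gamma/C)2^{s/3}$. Moreover,
$$\sum_s\eta_s\lesssim c_2,\qquad\sum_s\eta_s/r_s\lesssim\gamma/C .$$
Take $c_2$ small enough that every $\eta_s<1$.

Fix a smooth function $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Define
$$\mathcal R_s(p,q,u)=\tfrac12P_s^2-r_s\,\chi(u/r_s)\,P_s,\qquad\mathcal R=2\mu\delta^2\sum_s\mathcal R_s(p,q,w_s/\delta).\tag{12}$$

We claim that $|r_s\chi(u/r_s)|_{r_s}\lesssim r_s$. Where $|u|>2r_s$, this function vanishes locally. At any other point, let $r$ be the value of $r_s$. Then $|r_s/r|_r\le c_0$, so $|r/r_s|_r\lesssim1$ by composition with $t\mapsto1/t$ at $t=1$. Also $|u/r|_r\le3$. The product and composition rules give the claim.

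Consequently $|\mathcal R_s|_{r_s}\lesssim\eta_sr_s^2$, and so
$$\|\nabla^2\mathcal R\|\lesssim\mu\sum_s\eta_s\lesssim c_2\mu,\qquad\|\nabla^3\mathcal R\|\lesssim\frac\mu\delta\sum_s\frac{\eta_s}{r_s}\lesssim\frac{\mu\ell}{c_1C}\le\frac{2\rho}{c_1}.$$
The required bounds again hold for large $c_1$ and small $c_2$. In particular, $g$ is strongly convex in $(y,w)$.

Consider the point $y=\hat y(x)$, $w_s=\delta P_s(p,q)$. Since $|P_s|<r_s$, the function $\chi$ acts as the identity near this point. There,
$$g=\mu\|y\|^2+G(x,y)+\mu\sum_s(w_s-\delta P_s)^2 .$$
The gradient in $(y,w)$ vanishes at the point, so it is the lower-level solution. At this solution $F=\gamma\delta\sum_sH_s$, which gives (4) with $X=I$.

**Step 3: distribution over the network.** For the oracle bound, give $f$ and $g$ to every agent.

For the communication bound, choose two disjoint groups $\mathcal A$ and $\mathcal B$ of $n/3$ agents each. Every agent starts with $f_i=\frac\nu2\|x\|^2$ and $g_i=\mu(\|y\|^2+\|w\|^2)$. Agents in $\mathcal A$ add $3G_{\rm od}$ to $g_i$. Agents in $\mathcal B$ add $3(G_{\rm ev}+\mathcal R)$ to $g_i$ and $3F$ to $f_i$.

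In either arrangement, Steps 1 and 2 give Assumption 2, including the bounds on the full Hessians and on each $\nabla_yf_i$. Since $H_s(0)=0$, the lower-level solution at $x=0$ is zero, and every $\nabla g_i$ vanishes there. Thus $Y^*(0)=0$, $L\|v^*(0)\|\le\kappa C$ and $\|\lambda_i(0)\|\le2\kappa C$. This gives $E_0\le8\kappa C$.

We next choose the network so that the distance $D$ between the groups satisfies $D\ge1/(3\sqrt{1-\sigma})$. If $\sigma<2/3$, take a triangle with $W=\sigma I+\frac{1-\sigma}311^\top$, for which $D=1$.

If $\sigma\ge2/3$, let $\mathsf L_n$ be the Laplacian of the path on $n$ vertices. Its smallest positive eigenvalue is $\varrho_n=2-2\cos(\pi/n)\ge4/n^2$, and $\varrho_3=1$. Let $n$ be the largest multiple of three with $\varrho_n\ge3(1-\sigma)$, and put
$$W=I-(1-\sigma)\mathsf L_n/\varrho_n .$$
This matrix is nonnegative, its eigenvalues are at least $-1/3$, and its mixing rate is $\sigma$. Let $\mathcal A$ and $\mathcal B$ be the outer thirds of the path, so that $D=n/3+1$. Maximality of $n$ gives $3(1-\sigma)>4/(9D^2)$, as required.

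**Step 4: hiding the coordinates.** Assign *level* $(j-1)m+t$ to $y_{j,t}$ and level $(j-1)m+1$ to $x_j$. The coordinates of $w$ have level zero. Call a function *even beyond $e$* if, near each point whose coordinates of level above $e$ vanish, it is invariant under changing the signs of all these coordinates. At such a point, its gradient has no component of level above $e$. The same holds for its Hessian applied to any direction with no such component.

Since $m$ is even, $G_{\rm od}$ is even beyond every even $e$, and $G_{\rm ev}$ is even beyond every odd $e$. By (C2) with $j=\lceil e/m\rceil$, the functions $F$ and $\mathcal R$ are also even beyond every odd $e<mT$.

Now let $x$ and $y$ have dimension $mT+2nQ_{\rm o}+n$. In $G_{\rm od},G_{\rm ev},F$ and $\mathcal R$, replace them by $X^\top x$ and $Z^\top y$, where $X$ and $Z$ have orthonormal columns. Keep the isotropic quadratic terms on the full spaces. All preceding bounds persist, and the hyper-objective is (4). The columns of $X$ and $Z$ inherit the levels of the coordinates.

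The following observation drives the argument. Suppose a function is even beyond $e$, and the query point and direction are orthogonal to all columns of level above $e$. Then the oracle answer is determined by the columns of level at most $e$. We may therefore choose the columns while the algorithm runs. Each new column is taken orthogonal to the earlier columns and to all query vectors determined so far, and the dimension leaves room for this.

*Oracle steps.* Once the queries of step $e$ are determined, choose the columns of level $e$. Each non-isotropic summand of $f$ and $g$ is even beyond $e-1$ or beyond $e$. The answers are therefore determined by the columns already chosen, and they remain valid after all later choices. So $Q_{\rm o}$ steps fix only the first $Q_{\rm o}$ levels.

*Communication steps.* Cut the run into epochs after every $D$th communication step. There are at most $\lfloor Q_{\rm c}/D\rfloor+1$ epochs. Within an epoch, an answer given to one group cannot affect a query of the other group.

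At the start of epoch $e$, the columns of level below $e$ are fixed. The functions of one group are even beyond $e-1$, and those of the other group are even beyond $e$. The functions of the remaining agents do not involve $X$ or $Z$. We process the epoch in three steps.

1. Determine all queries of the first group in this epoch, answering them with the columns already fixed. This requires no answer given to the second group in this epoch.
2. Choose the columns of level $e$, orthogonal to these queries and to all queries of earlier epochs.
3. Run the rest of the epoch, answering the second group with the columns of level at most $e$.

All later columns are orthogonal to every query of this epoch, so these answers are those of the final instance. Each epoch thus fixes one level.

The last column of $X$ has level $(T-1)m+1$. It is still free at the end of the run if $Q_{\rm o}\le(T-1)m$ in the first setting, or if $Q_{\rm c}<D(T-1)m$ in the second. For small $c_3$, the hypotheses of the lemma imply these inequalities. We choose all remaining columns orthogonal to every query and, for $X$, to every output. This completes the proof. ∎
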